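# Longest Context Matches Are Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

PPM\*, unbounded Kneser–Ney smoothing and the Sequence Memoizer predict the next symbol from what followed the longest earlier matches of the current context. In this paper we determine what those matches contain, for every stationary ergodic source of positive entropy on a finite alphabet. Their continuations behave asymptotically like independent draws from the true conditional distribution, whatever the positions and lengths of the matches. No mixing assumption is needed. This extends the nearest neighbour theorem of Cover and Hart to all such sources. It also rules out a sublinear regret guarantee for PPM\*, for the Kneser–Ney variant of the DEPLUMP compressor with any discounts, and for the Sequence Memoizer with discounts bounded away from one. Each of them loses a positive number of bits per symbol on *every* such source.

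## 1. Introduction

A sequential predictor must decide how much of the recent past to use. Context Tree Weighting (Willems et al., 1995) and its switching and skipping extensions (Veness et al., 2012; Bellemare et al., 2014) average over prediction suffix trees, and their regret against every such tree is sublinear. A second family of methods finds the longest earlier occurrences of the current context and gives most weight to the symbols that followed them. It includes PPM\* (Cleary & Teahan, 1997), the Sequence Memoizer (Wood et al., 2009), and the DEPLUMP compressor built on it (Gasthaus et al., 2010).

The second family is much less well understood. Bellemare et al. (2014) found DEPLUMP to be better than Skip Context Tree Switching on text, and remarked that it had no known regret guarantee. The obstacle is that the longest matches are few, and are selected using the same symbols that they are meant to predict. For a general ergodic source their length is known to first order (Wyner & Ziv, 1989; Ornstein & Weiss, 1993). Finer analyses have required independence or mixing, and some natural statements about string matching fail without such assumptions (Shields, 1992).

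Our main contribution is a limit theorem for the contents of the longest matches, valid for every stationary ergodic source of positive entropy (Theorem 1). The number of matches tied for the best few lengths is tight. Their continuations and the true continuation are asymptotically independent samples from the conditional distribution given the infinite past.

This has two consequences. First, the $k$ longest matches are worth exactly $k$ independent samples (Theorem 2). Copying from the longest match attains the Cover–Hart error rate. Add-one smoothing over $k$ matches comes within $(A-1)/(k+1)$ nats of the entropy rate, where $A$ is the alphabet size.

Second, the longest matches agree by chance at a positive fraction of all time steps. Any predictor that becomes confident when they agree has linear regret on every source of positive entropy (Theorem 3). This applies to the three methods named in the abstract.

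## 2. Background

Let $\mathcal X$ be an alphabet of finite size $A$. We write $x_{s:t}:=x_s\dots x_t$ and $x_{<t}:=x_{1:t-1}$. A predictor $\rho$ assigns probabilities $\rho(x_t\mid x_{<t})$, and its loss is $-\log\rho(x_{1:n})=-\sum_{t\le n}\log\rho(x_t\mid x_{<t})$. Its regret against a class of models is its loss minus the least loss in the class. Logarithms are natural, and $\|\cdot\|$ is total variation distance.

### 2.1. Stationary Ergodic Sources

A *source* is a two-sided stationary ergodic process $(x_t)_{t\in\mathbb Z}$ with law $\mu$. Predictors see only $x_1x_2\dots$. Let $\mathcal F_t$ be generated by the infinite past $\dots x_{t-2}x_{t-1}$. For $w\in\mathcal X^r$ define

$$g_t(w):=\mu(x_{t:t+r-1}=w\mid\mathcal F_t).$$

The entropy rate is $h:=\mathbb E[-\log g_0(x_0)]$. We use three standard facts. First, the ergodic theorem gives

$$-\tfrac1r\log g_t(x_{t:t+r-1})\to h\quad\text{almost surely as } r\to\infty.\tag{1}$$

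Second, let $\nu_m$ be the stationary Markov chain of order $m$ that agrees with $\mu$ on blocks of length $m+1$. Its entropy rate $h_m$ decreases to $h$. Put $g_t^m(w):=\nu_m(w\mid x_{t-m:t-1})$. On blocks of length $r$ we have $\mathbb E\,\mathrm{KL}(g_t\,\|\,g_t^m)=r(h_m-h)$, so by Pinsker's inequality

$$\mathbb E\|g_t-g_t^m\|\le\sqrt{r(h_m-h)/2}.\tag{2}$$

Third, no code beats the entropy rate. For any probability mass functions $Q_n$ on $\mathcal X^n$,

$$\limsup_n\tfrac1n\log Q_n(x_{1:n})\le-h\quad\text{almost surely.}\tag{3}$$

Indeed, $Q_n(x_{1:n})>n^2\mu(x_{1:n})$ has probability at most $n^{-2}$. Equation 3 then follows from the Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem (see Algoet & Cover, 1988). The $Q_n$ need not be consistent with one another, nor encode the symbols in time order.

### 2.2. Predictors with Unbounded Contexts

At time $t$, a suffix $c$ of $x_{<t}$ is *matched* if it is also a suffix of $x_{<s}$ for some $s<t$. It is *deterministic* if $x_s$ is the same for all such $s$.

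**PPM\*.** If a deterministic context exists, PPM\* uses the shortest one. With full counts and escape method C, a deterministic context seen $N$ times gives its symbol probability at least $N/(N+1)$. We need no other property.

**The Sequence Memoizer.** This model has a discount $d_j\in[0,1]$ for each context length $j$. Writing $c'$ for $c$ without its oldest symbol, it predicts from the longest matched context using

$$\rho_c(a)=\frac{\alpha_c(a)-d_{|c|}\tau_c(a)}{\alpha_c}+\frac{d_{|c|}\tau_c}{\alpha_c}\,\rho_{c'}(a).\tag{4}$$

The recursion ends in a base distribution, and $\alpha_c,\tau_c$ are the sums of $\alpha_c(a),\tau_c(a)$ over $a$. If $a$ has never followed $c$, both counts are zero. Otherwise $1\le\tau_c(a)\le\alpha_c(a)$, and

$$\alpha_c(a)=\sum_{b\in\mathcal X}\tau_{bc}(a)+[\![\,ca\text{ is a prefix of }x_{<t}\,]\!].\tag{5}$$

The exact model averages Equation 4 over a posterior distribution on the counts $\tau$. DEPLUMP has two variants. The *one-particle* variant samples the counts, and the *Kneser–Ney* variant sets every nonzero $\tau_c(a)$ to one. Implementations merge unbranched paths of contexts and multiply their discounts, which does not affect our bounds.

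## 3. Longest Context Matches

In this section we prove the limit theorem. We first introduce notation for groups of matching positions, then bound the size of these groups, and finally show that their continuations are independent. We assume $h>0$ throughout the section.

Two things could go wrong. A small set of atypical positions might be the best matches of most other positions, in which case the ergodic theorem would say nothing about them. Also, whether a position is later selected as a best match might depend on the symbol found there. We exclude the first possibility by counting. For the second, we build a code that postpones a small random part of the sequence. When the decoder reaches a postponed position, it usually knows already which later positions will select it. Any dependence would let this code beat the entropy rate.

### 3.1. Matches, Tiers and Cells

For distinct $s,t\ge1$, the *match length* $\lambda(s,t)$ is the length of the longest common suffix of $x_{<s}$ and $x_{<t}$. At time $t$ we rank the positions $s<t$ by decreasing match length, breaking ties by recency. Positions with equal match length form a *tier*. Let $\mathcal N_k(t)$ be the union of the best $k$ tiers, or of all tiers if there are fewer than $k$.

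Given a horizon $n$, let $\mathcal T_c:=\{t\le n: c\text{ is a suffix of }x_{<t}\}$. The *$B$-cell* of $t$ is $\mathcal T_c$ for the shortest suffix $c$ of $x_{<t}$ with $|\mathcal T_c|\le B$, if there is one. Distinct $B$-cells are disjoint. The other members of the cell of $t$ match $t$ strictly better than any position outside it. A cell may contain positions both before and after $t$.

Fix a block length $r$. The *continuation* of $s$ is $y_s:=x_{s:s+r-1}$. Given $x_{<t}$ and $s<t$, exactly one value of $y_t$ makes $y_t=y_s$. It is found by copying symbol by symbol, even when the two blocks overlap. We call it the block that $s$ *proposes* at time $t$.

**Definition 1.** The *layout* $\sigma(C)$ of a finite set of positions $C$ consists of $C$ and all its pairwise match lengths. A *test* is a function $f(\sigma(C),t,w)\in[0,1]$, where $t\in C$ and $w\in(\mathcal X^r)^C$. Its *discrepancy* is

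$$\Delta_f(C,t):=f\big(\sigma(C),t,(y_s)_{s\in C}\big)-\sum_w f\big(\sigma(C),t,w\big)\prod_{s\in C}g_t(w_s).$$

A *weight* is a sequence $\psi_t=\psi(\dots,x_{t-2},x_{t-1})$, where $\psi$ is measurable with values in $[0,1]$.

The discrepancy compares the actual continuations with independent samples from $g_t$, keeping the layout fixed. We also use two lengths that depend on the horizon:

$$W:=\lceil\log^2n\rceil,\qquad q:=\lfloor\tfrac12\log_An\rfloor.$$

### 3.2. The Size of Cells

Lemma 1 says that a short list rarely contains the next block. Lemma 2 uses it to show that the best matches usually lie in a cell of bounded size. Lemma 3 uses it to show that the members of a cell are far apart and easy to distinguish.

**Lemma 1.** *For every $\varepsilon>0$ there is an $r_0$ with the following property. For each $n,t,r$, let $\mathcal L_{n,t,r}\subseteq\mathcal X^r$ be determined by $x_{<t}$ and have at most $e^{hr/4}$ elements. Then almost surely, for all large $n$, at most $\varepsilon n$ positions $t\le n$ satisfy $x_{t:t+r-1}\in\mathcal L_{n,t,r}$ for some $r\in[r_0,W]$.*

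*Proof.* Call $t$ *typical* if $g_t(x_{t:t+r-1})\le e^{-hr/2}$ for all $r\ge r_0$. By Equation 1 we can choose $r_0$ so that $t$ is atypical with probability less than $\varepsilon/3$, and so that $\sum_{r\ge r_0}e^{-hr/4}<\varepsilon/3$. By the ergodic theorem, eventually at most $\varepsilon n/3$ positions are atypical.

Let $E_{t,r}$ be the event that $x_{t:t+r-1}$ lies in $\mathcal L_{n,t,r}$ and has $g_t$-probability at most $e^{-hr/2}$. This event belongs to $\mathcal F_{t+r}$, and $\mu(E_{t,r}\mid\mathcal F_t)\le e^{-hr/4}$. Fix $r\le W$ and a residue class of $t$ modulo $r$. By the Azuma–Hoeffding inequality, the number of these events in the class is at most $e^{-hr/4}$ times its size plus $n^{2/3}$, except with probability $\exp(-2n^{1/3})$.

There are at most $W^2$ classes. By Borel–Cantelli, the events with $r_0\le r\le W$ eventually cover at most $\varepsilon n/3+W^2n^{2/3}$ positions. Every typical position counted in the lemma is among them. □

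For $t>b\ge1$, let $\ell_t^b$ be the match length of the position ranked $b$-th at time $t$. Let $c_t^b$ be the suffix of $x_{<t}$ of that length. It is the longest context with at least $b$ earlier occurrences.

**Lemma 2.** *For every $\varepsilon>0$ there is an integer $\Gamma$ such that, for every $b\ge1$, almost surely for all large $n$, we have $|\mathcal T_{c_t^b}|\le\Gamma b$ for all but $\varepsilon n$ positions $t\le n$.*

*Proof.* We drop the superscript $b$. We first show that occurrence counts grow exponentially as $c_t$ is shortened. We then show that few frequent contexts have this property.

*Growth.* Shifting matches back by one position shows that $\ell_{t+1}\le\ell_t+1$. Hence $i_t:=t-\ell_t$ is nondecreasing, and $1\le i_t\le t$. Fix an integer $M\ge8/\varepsilon$. Call $t\in(b,n]$ *fast* if $i_{t+r}-i_t>Mr$ for some $1\le r\le n$. Working from left to right, we can cover the fast positions by disjoint intervals $[t,t+r)$ that witness this inequality. The increments of $i$ over these intervals sum to at most $2n$. So at most $2n/M\le\varepsilon n/4$ positions are fast.

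Put $P_{t,r}:=\{s<t:\lambda(s,t)\ge\ell_t-Mr\}$. Suppose that $t$ is not fast and $Mr\le\ell_t$. Then $\ell_{t+r}\ge(\ell_t-Mr)+r$. Shifting the best $b$ matches of $t+r$ back by $r$ gives $b$ members of $P_{t,r}$ that all propose the true block $x_{t:t+r-1}$.

If $|P_{t,r}|\le be^{hr/4}$, let $\mathcal L_{n,t,r}$ consist of the blocks proposed by at least $b$ members of $P_{t,r}$. Otherwise let it be empty. Apply Lemma 1 with $\varepsilon/4$. Outside a set of $3\varepsilon n/4$ positions, which includes the fast ones and the first $b$, we obtain

$$|P_{t,r}|>be^{hr/4}\qquad\text{whenever } r_0\le r\le W\text{ and }Mr\le\ell_t.\tag{6}$$

*Counting.* Say that a context $c$ has *level* $j$ if $2^jb\le|\mathcal T_c|<2^{j+1}b$. A context of level $j$ has at most one extension $ac$ of level $j$. The contexts of level $j$ therefore form disjoint chains. The shortest contexts of different chains have disjoint sets $\mathcal T_c$, so there are at most $n/(2^jb)$ chains.

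Let $r_j:=\lceil4(j+1)/h\rceil$, and choose $j_0$ so that

$$r_{j_0}\ge r_0\qquad\text{and}\qquad AM\sum_{j\ge j_0}r_j2^{-j}\le\varepsilon/4.$$

Suppose that $t$ satisfies Equation 6 and that $c_t$ has level $j\ge j_0$. Since $2^j\le n$, we have $r_j\le W$ for large $n$. Either $\ell_t<Mr_j$, or the suffix of length $\ell_t-Mr_j$ has more than $2^{j+1}b$ occurrences. In both cases $c_t$ is one of the $Mr_j$ shortest contexts in its chain.

Finally, a given context $c$ equals $c_t$ for at most $Ab$ positions $t$. Indeed $\ell_t\le t-2$, so such a $t$ lies in some $\mathcal T_{ac}$. By the maximality of $c_t$, it is among the first $b$ elements of that set. The number of positions that satisfy Equation 6 and have level at least $j_0$ is thus at most

$$\sum_{j\ge j_0}\frac n{2^jb}\cdot Mr_j\cdot Ab\le\frac{\varepsilon n}4.$$

The lemma follows with $\Gamma:=2^{j_0}$. □

**Definition 2.** Given $B$, a position $t\le n$ is *isolated* if

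1. $t>W$, and $\lambda(s,t)<W$ for every other $s\le n$;
2. $\lambda(s,t)<q$ for every $s\le n$ with $t<s\le t+2W$;
3. the suffix $c$ of $x_{<t}$ of length $q$ has $|\mathcal T_c|>B$.

A $B$-cell is *good* if all its members are isolated.

**Lemma 3.** *For every $B$, almost surely all but $o(n)$ positions $t\le n$ lie in good $B$-cells. The context $c$ that defines a good cell satisfies $q<|c|\le W$.*

*Proof.* If $\lambda(s,t)\ge W$ for some $s<t$, then the block of length $W$ starting at $t-W$ is proposed by an earlier position. For large $n$ there are at most $n\le e^{hW/4}$ proposals. By Lemma 1 this happens for $o(n)$ positions. In any group of at least two positions with the same context of length $W$, all but the first are of this kind. So condition 1 fails $o(n)$ times.

If condition 2 fails at $t$, map $t$ to the next position $s$ with the same context of length $q$. This map is injective. The block of length $q$ starting at $s-q$ is proposed by one of the preceding $2W\le e^{hq/4}$ positions. By Lemma 1, condition 2 fails $o(n)$ times.

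Among positions $t>W$, condition 3 fails at most $BA^q\le B\sqrt n$ times.

By conditions 1 and 3, an isolated position has a $B$-cell, defined by a context with $q<|c|\le W$. Each position that is not isolated spoils at most one cell, of at most $B$ members. □

### 3.3. Independence

We now show that the continuations within a cell are asymptotically independent. Combining this with Lemma 2 will give the theorem.

**Lemma 4.** *Fix $B$, $r$, a weight $\psi$ and a sequence of tests $f_n$. With $C$ ranging over the $B$-cells at horizon $n$,*

$$\frac1n\sum_C\sum_{t\in C}\psi_t\,\Delta_{f_n}(C,t)\to0\quad\text{almost surely.}$$

*Proof.* By Lemma 3 we may restrict the sum to good cells. Fix $m\ge1$ and $\delta\in(0,\frac12]$. Take $n$ large enough that $q\ge m$ and $W\ge r$.

*Step 1: finite memory.* The members of a good cell $C$ are preceded by the same $m$ symbols, which we call $u$. Replace $g_t$ by $g_t^m=\nu_m(\cdot\mid u)$, and replace $\psi_t$ by $\psi^m(u):=\mathbb E[\psi_t\mid x_{t-m:t-1}=u]$. The term for $t$ changes by at most

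$$|\psi_t-\psi^m(x_{t-m:t-1})|+B\|g_t-g_t^m\|.$$

By the ergodic theorem, the average of this bound tends to its expectation $e_m$. Martingale convergence and Equation 2 give $e_m\to0$ as $m\to\infty$.

*Step 2: one continuation at a time.* For a good cell $C$, define

$$F(w):=\frac{\psi^m(u)}B\sum_{t\in C}f_n(\sigma(C),t,w)\in[0,1].$$

For $t\in C$ and $v\in\mathcal X^r$, let $G_t(v)$ be the mean of $F(w)$ when $w_s=y_s$ for $s<t$, $w_t=v$, and the remaining $w_s$ are independent with law $\nu_m(\cdot\mid u)$. Put

$$\phi_t(v):=G_t(v)-\sum_{v'}\nu_m(v'\mid u)\,G_t(v').\tag{7}$$

Then $|\phi_t|\le1$, and $\phi_t$ has mean zero under $\nu_m(\cdot\mid u)$. It is determined by $u$, by $\sigma(C)$, and by the continuations of the members before $t$.

By telescoping, the contribution of $C$ after Step 1 equals $B\sum_{t\in C}\phi_t(y_t)$. Set $\phi_t:=0$ outside good cells. We will prove that, almost surely,

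$$\limsup_n\frac1n\Big|\sum_{t\le n}\phi_t(y_t)\Big|\le5B\delta+\frac{r(h_m-h)}{\delta^2}.\tag{8}$$

*Step 3: a code that postpones.* Cut $\{1,\dots,n\}$ into consecutive segments of length $W$, the last possibly shorter. Let $\tilde\nu$ be the law under which the segments are independent and each is distributed according to $\nu_m$. Almost surely the boundaries change the log-likelihood by $O(n/W)$. The ergodic theorem therefore gives

$$\tfrac1n\log\tilde\nu(x_{1:n})\to-h_m.\tag{9}$$

Fix a residue class modulo $r$. Let $R$ be the set of $t$ in this class for which $[t-m,t+r-1]$ lies within one segment. Given a set $J$ of *postponed* segments, let $R_J$ be the part of $R$ inside them. For $t\in R_J$, call a symbol *known* if it precedes $t$ or lies in a segment outside $J$.

We form a guess $\hat\phi_t$ from the known symbols. For each suffix $c$ of $x_{<t}$, let $\hat{\mathcal T}_c\subseteq\mathcal T_c$ be the set of $s\le n$ whose preceding $|c|$ symbols are known and spell $c$. Let $\hat C:=\hat{\mathcal T}_c$ for the shortest $c$ with $|\hat{\mathcal T}_c|\le B$. Suppose that $\hat C$ exists, that its members are preceded by known and pairwise distinct strings of length $W$, and that the continuations of its members before $t$ are known. We can then compute its layout, and we define $\hat\phi_t$ by Equation 7 with $C=\hat C$ and $u=x_{t-m:t-1}$. In all other cases $\hat\phi_t:=0$.

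For $\eta\in\{-\delta,\delta\}$, define

$$Q_J(x_{1:n}):=\tilde\nu(x_{1:n})\prod_{t\in R_J}\big(1+\eta\,\hat\phi_t(y_t)\big).$$

This is a probability mass function. To see why, reveal the segments outside $J$ first, and then the remaining symbols from left to right. The blocks $y_t$ with $t\in R_J$ are disjoint. Under $\tilde\nu$, the law of $y_t$ given the known symbols is $\nu_m(\cdot\mid x_{t-m:t-1})$, and $\hat\phi_t$ has mean zero under this law. The product is therefore a nonnegative martingale with mean one.

*Step 4: the guess is usually right.* Fix the sequence, and postpone each segment independently with probability $\delta$. Let $t\in R$ lie in a good cell $C=\mathcal T_c$. Let $c'$ be $c$ without its oldest symbol, so that $|c'|\ge q$ and $|\mathcal T_{c'}|>B$. Choose a set $V$ with $C\subseteq V\subseteq\mathcal T_{c'}$ and $|V|=B+1$.

Since $t$ is isolated, each $s\in V$ with $s>t$ satisfies $s>t+2W$. The $W$ symbols before such an $s$ meet at most two segments, neither of which contains $t$. Conditionally on $t\in R_J$, none of these segments is postponed with probability at least $1-2B\delta$.

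On that event $V\subseteq\hat{\mathcal T}_{c'}$ and $\hat{\mathcal T}_c=C$, so $\hat C=C$. Condition 1 of Definition 2 shows that the layout is recovered. Condition 2, applied to the earlier members of $C$, shows that their continuations end before $t$. Hence

$$\Pr_J\big(\hat\phi_t\ne\phi_t\mid t\in R_J\big)\le2B\delta.\tag{10}$$

*Step 5: comparison with the entropy rate.* Let $Q_n:=\mathbb E_J\,Q_J$. We apply Jensen's inequality, the bound $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, and Equation 10. This gives

$$\log\frac{Q_n(x_{1:n})}{\tilde\nu(x_{1:n})}\ge\delta\sum_{t\in R}\big(\eta\,\phi_t(y_t)-4B\delta^2-\delta^2\big)-o(n),$$

where the last term accounts for positions outside good cells. By Equations 3 and 9, the left side is at most $(h_m-h)n+o(n)$. Using both signs of $\eta$,

$$\limsup_n\frac1n\Big|\sum_{t\in R}\phi_t(y_t)\Big|\le\frac{5B\delta}r+\frac{h_m-h}{\delta^2}.$$

The sets $R$ for the $r$ residue classes cover all but $o(n)$ positions. Summing over them proves Equation 8.

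The absolute value of the average in the lemma thus has limit superior at most $e_m+5B^2\delta+Br(h_m-h)/\delta^2$. Let $m\to\infty$, and then let $\delta\to0$ along a sequence. □

We can now state and prove the main result.

**Theorem 1.** *Let the source be stationary and ergodic with $h>0$, and fix $k\ge1$.*

*(a) For every $\varepsilon>0$ there is a $B$ such that, almost surely for all large $n$, all but $\varepsilon n$ positions $t\le n$ have at least $k$ tiers and satisfy $|\mathcal N_k(t)|<B$.*

*(b) For every block length $r$, test $f$ and weight $\psi$,*

$$\frac1n\sum_{t\le n}\psi_t\,\Delta_f\big(\mathcal N_k(t)\cup\{t\},\,t\big)\to0\quad\text{almost surely.}$$

*Proof.* Take $\Gamma$ from Lemma 2 with $\varepsilon/k$. Put $b_j:=\Gamma^{j-1}$ and $B:=\Gamma^k$. For all but $\varepsilon n$ positions $t$, the context $c_t^{b_j}$ occurs at most $b_{j+1}$ times in $x_{1:n}$, for each $j=1,\dots,k$. One of these occurrences is $t$ itself, so

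$$\ell_t^{b_1}>\ell_t^{b_2}>\dots>\ell_t^{b_k}.$$

These are the match lengths of $k$ different tiers, all contained in the $B$-cell of $t$. This proves (a).

Call $t$ *interior* if the earlier members of its $B$-cell have at least $k$ different match lengths with $t$. We have just shown that all but $\varepsilon n$ positions are interior. The layout of the cell determines whether $t$ is interior. If it is, the layout also determines $\mathcal N_k(t)$, because positions outside the cell match $t$ less well.

Define a test $f'$ on cells which evaluates $f$ on $\mathcal N_k(t)\cup\{t\}$ when $t$ is interior, and is zero otherwise. Lemma 4 applied to $f'$ shows that the interior positions contribute $o(n)$ to the sum in (b). The others contribute at most $\varepsilon n$ in absolute value, and $\varepsilon$ is arbitrary. □

The test may depend arbitrarily on the positions and lengths of the matches. In the limit, a match that is unusually long or unusually recent is no more informative than the other members of $\mathcal N_k(t)$.

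## 4. Applications

We first apply Theorem 1 to predictors that use a fixed number of matches. We then turn to the predictors of Section 2.2.

### 4.1. Nearest Neighbour Prediction

For $t>k$, let $s_1,\dots,s_k$ be the $k$ best-ranked positions at time $t$. Given $L:\mathcal X^{k+1}\to\mathbb R$, put

$$L_t:=L(x_t,x_{s_1},\dots,x_{s_k}),\qquad\bar L_t:=\sum_{a_0,\dots,a_k}L(a_0,\dots,a_k)\prod_{i=0}^kg_t(a_i).$$

**Theorem 2.** *For every stationary ergodic source with $h>0$,*

$$\frac1n\sum_{k<t\le n}L_t\to\mathbb E\bar L_0\ \text{ almost surely},\qquad\text{and}\qquad\mathbb EL_n\to\mathbb E\bar L_0.$$

*Proof.* We may assume that $L$ takes values in $[0,1]$. Since $s_1,\dots,s_k\in\mathcal N_k(t)$, the first claim follows from Theorem 1(b) and the ergodic theorem for $\bar L_t$.

For the second claim, work at horizon $2n$. For $n<t\le2n$, let $L'_t$ be the value of $L_n$ computed from the string $x_{t-n+1:t}$. By stationarity $\mathbb EL'_t=\mathbb EL_n$. This computation ranks the positions $s\in(t-n,t)$ by the truncated length $\min\{\lambda(s,t),\,s-t+n-1\}$.

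Fix $\varepsilon>0$, put $b:=\lceil k/\varepsilon\rceil$, and take $B:=\Gamma b$ from Lemma 2. Call $t>n$ *served* if its $B$-cell has $k$ earlier members $s$ with $t-s\le n/2$ and $\lambda(s,t)\le n/2-1$. Truncation does not affect these members, and they outrank every position outside the cell. For served $t$, the layout and the symbols of the cell therefore determine $L'_t$.

By Lemma 2, all but $2\varepsilon n$ positions lie in $B$-cells with at least $b$ members. There are at most $2n/b$ such cells. Splitting $(0,2n]$ into four equal intervals shows that all but $4k$ members of each cell have $k$ earlier members within distance $n/2$. Lemma 3 handles the condition on match lengths. So at most $10\varepsilon n+o(n)$ positions in $(n,2n]$ are not served.

Apply Lemma 4 to the served positions and let $\varepsilon\to0$. This gives $\frac1n\sum_{n<t\le2n}(L'_t-\bar L_t)\to0$ almost surely. Taking expectations completes the proof. □

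**Corollary 1.** *On every stationary ergodic source with $h>0$, the following hold almost surely.*

*(a) The rule that copies the symbol at the longest match has limiting error rate $\mathbb E[1-\sum_ag_0(a)^2]$. This is at most twice the optimal rate $\mathbb E[1-\max_ag_0(a)]$.*

*(b) Let $N_a$ count the occurrences of $a$ among $x_{s_1},\dots,x_{s_k}$. The loss per symbol of the rule $\rho(a\mid x_{<t})=(N_a+1)/(k+A)$ converges to a limit of at most $h+\log\frac{k+A}{k+1}$.*

*Proof.* Part (a) is Theorem 2 with $k=1$, together with $1-p^2\le2(1-p)$. For (b), Theorem 2 lets us compute the limit as though $N_a$ were binomial with parameters $k$ and $g(a):=g_0(a)$. The usual estimate $\mathbb E[1/(N_a+1)]\le1/((k+1)g(a))$ and Jensen's inequality give, conditionally on $g$,

$$\mathbb E\,\mathrm{KL}(g\,\|\,\rho)\le\log\sum_ag(a)^2\,\mathbb E\frac{k+A}{N_a+1}\le\log\frac{k+A}{k+1}.\qquad\square$$

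### 4.2. PPM\*, the Sequence Memoizer and DEPLUMP

**Definition 3.** Time $t$ is *$k$-unanimous for $a$* if it has at least $k$ tiers and $x_s=a$ for all $s\in\mathcal N_k(t)$. A predictor is *trusting* if for every $\kappa>0$ there is a $k$ such that $\rho(a\mid x_{<t})\ge1-\kappa$ whenever $t$ is $k$-unanimous for $a$. For a randomized predictor we require this for every value of its random seed.

**Lemma 5.** *The following predictors are trusting:*

1. *PPM\*;*
2. *the Kneser–Ney variant of DEPLUMP, with any discounts in $[0,1]$;*
3. *the exact Sequence Memoizer and the one-particle variant of DEPLUMP, if all discounts are at most some $\bar d<1$.*

*The discounts may be adapted to the data within these ranges.*

*Proof.* Let $t$ be $k$-unanimous for $a$. Let $c_1,\dots,c_k$ be the contexts whose lengths are those of the best $k$ tiers, longest first. All of them are deterministic. Since $c_k$ has at least $k$ earlier occurrences, so does the shortest deterministic context. PPM\* therefore gives $a$ probability at least $k/(k+1)$.

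At every deterministic context $c$, Equation 4 gives

$$1-\rho_c(a)=\frac{d_{|c|}\tau_c}{\alpha_c}\big(1-\rho_{c'}(a)\big).$$

The factor is at most $d_{|c|}$. In case 3 we obtain $1-\rho(a\mid x_{<t})\le\bar d^{\,k}$ for every choice of the counts, and hence also for their posterior average.

In case 2 we have $\tau_{c_j}=1$. For $j\ge2$, one earlier position has match length exactly $|c_j|$ and another has a longer match. They contribute to different terms of Equation 5, so $\alpha_{c_j}\ge2$. Thus $1-\rho(a\mid x_{<t})\le2^{-(k-1)}$. □

**Theorem 3.** *Let $\rho$ be trusting. For every stationary ergodic source with $h>0$ there is a constant $\gamma>0$ such that*

$$\liminf_n-\tfrac1n\log\rho(x_{1:n})\ge h+\gamma\quad\text{almost surely.}$$

*In particular, for all large $D$, the regret of $\rho$ against prediction suffix trees of depth $D$ almost surely grows at least linearly in $n$.*

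*Proof.* Condition on the random seed, if there is one. Since $h>0$, there are a symbol $a$ and a number $\kappa>0$ such that the event $\kappa\le g_t(a)\le1-\kappa$ has probability $\pi>0$. Let $\psi_t$ be its indicator. Choose $k$ so that $k$-unanimity for $a$ implies $\rho(a\mid x_{<t})\ge1-\kappa/2$. Take $B$ from Theorem 1(a) with $\varepsilon=\pi/2$.

Apply Theorem 1(b) with $r=1$ and with $f$ the indicator of $k$-unanimity for $a$. Suppose that $\psi_t=1$, that $t$ has at least $k$ tiers, and that $|\mathcal N_k(t)|<B$. Then independent samples from $g_t$ are unanimous for $a$ with probability at least $\kappa^B$. Hence the times that are $k$-unanimous for $a$ and have $\psi_t=1$ have lower density at least $\pi\kappa^B/2$. At each of them,

$$v_t:=\|\rho(\cdot\mid x_{<t})-g_t\|\ge\kappa/2.$$

We finish with the standard Hellinger argument. Since $\sum_b\sqrt{\rho(b\mid x_{<t})g_t(b)}\le\sqrt{1-v_t^2}\le e^{-v_t^2/2}$, the product

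$$\prod_{t\le n}e^{v_t^2/2}\sqrt{\rho(x_t\mid x_{<t})/g_t(x_t)}$$

is a nonnegative supermartingale, and so is almost surely bounded. Therefore

$$-\log\rho(x_{1:n})\ge-\sum_{t\le n}\log g_t(x_t)+\sum_{t\le n}v_t^2-O(1).$$

This proves the first claim with $\gamma=\pi\kappa^{B+2}/8$. The full tree of depth $D$ with the transition probabilities of $\nu_D$ has loss $nh_D+o(n)$, and $h_D<h+\gamma$ for large $D$. □

When the discounts are bounded away from one, a direct argument covers zero entropy as well.

**Corollary 2.** *Let $\rho$ be the Sequence Memoizer or either variant of DEPLUMP, with discounts at most $\bar d<1$. On every stationary ergodic source that is not periodic, $\limsup_n-\frac1n\log\rho(x_{1:n})>h$ almost surely.*

*Proof.* By Theorem 3 we may assume $h=0$. Write $\ell_t:=\ell_t^1$. At time $t\ge2$, the contexts with lengths from $\ell_{t+1}$ to $\ell_t$ are matched but have never been followed by $x_t$. By Equation 4, each contributes a factor of at most $\bar d$ to the probability of $x_t$. Summing $\ell_t-\ell_{t+1}+1$ over $2\le t\le n$ gives

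$$-\log\rho(x_{1:n})\ge(n-1-\ell_{n+1})\log(1/\bar d).$$

By the ergodic theorem, a sample from a non-periodic source is almost surely not eventually periodic. Bugeaud & Kim (2019, Theorem 2.3) show that for any such sequence there are infinitely many $j$ for which no string of length $j$ occurs twice in $x_{1:2j}$. For these $j$ we have $\ell_{2j+1}<j$. The limit superior is thus at least $\frac12\log(1/\bar d)>0$. □

## 5. Discussion

Our results locate the difference between the two families of predictors. On a fixed source, contexts of fixed length eventually supply almost all the available information, and the longest matches add only a few more samples from the same distribution. Context tree methods can learn to discount these samples. A trusting predictor cannot, and it pays whenever they agree by chance. Under the conditions of Theorem 3, a context tree method of sufficient depth eventually wins by a linear margin.

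The results are asymptotic. The gap $\gamma$ depends on the source and may be small, which is consistent with the good performance of DEPLUMP on finite texts. We give no rate of convergence in $n$, and universal redundancy rates do not exist for ergodic sources (Shields, 1993). Theorem 1 does not cover zero entropy. Lemma 5 does not cover the exact or one-particle model when the discounts tend to one.

Nearest neighbour rules have been studied for a long time. Cover & Hart (1967) obtained the error rate in Corollary 1(a) for independent examples. Kulkarni & Posner (1995) allowed arbitrary inputs, but required the labels to be conditionally independent given the whole input sequence. That condition fails here, since every label is part of later contexts. Copying from the longest match goes back to Ehrenfeucht & Mycielski (1992). Its suboptimality is known for memoryless sources, and Jacquet et al. (2002) obtained an optimal predictor for mixing sources by shortening the match. Ward & Szpankowski (2005) analysed the number of longest matches for memoryless sources, in more detail than Theorem 1(a) provides. Jordon & Moser (2020) studied PPM\* on a specially constructed normal sequence.

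For general ergodic sources, Morvai et al. (1997) built consistent predictors by averaging over a growing number of recurrences of a context. The closest antecedent of our method is the work of Downarowicz & Lacroix (2011) on return times. They used entropy to show that the blocks following successive occurrences of a long pattern of fixed length are nearly independent. In our setting the data select both the pattern and the occurrences that are used. Lemma 2 and the postponing code of Lemma 4 control this selection.

Finally, Lemma 2 relies on contexts being contiguous. We do not know whether Theorem 1 extends to best matches that may skip symbols, in the manner of Bellemare et al. (2014).

## 6. Conclusion

We showed that on every stationary ergodic source of positive entropy, the continuations of the longest context matches are asymptotically independent samples from the true conditional distribution. This gives the exact limiting loss of nearest neighbour prediction without mixing assumptions. It also shows that predictors which trust their longest matches, including PPM\* and the Kneser–Ney variant of DEPLUMP, have linear regret on every such source.
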